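\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hmu}{\hat\mu}
\allowdisplaybreaks

\begin{document}
\title{Explore-then-Commit Is Universal:\\ Any Bandit Algorithm in a Horizon-Free Number of Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K$-armed bandit strategies that work in stages. Within a stage the agent cycles through a fixed set of arms, and the data only decide when the stage ends. Explore-then-commit (ETC) has two stages and is asymptotically suboptimal, whereas the double explore-then-commit (DETC) algorithm of \citet{jin2021} attains the Lai--Robbins constant. We prove a general principle behind this. \emph{Every} bandit algorithm can be converted, as a black box, into one with $O(K\varepsilon^{-2}\log(K/\varepsilon))$ stages, whatever the horizon $T$. On every subgaussian instance with bounded gaps, the regret grows by at most $\varepsilon K\psi(\Delta)$. Here $\Delta$ is the gap between the two best arms, and $\psi(\Delta)$ is the usual rate $\log(T\Delta^2)/\Delta$, capped at $2\sqrt T$. Thus the exact minimax, asymptotic and Bayesian constants of any algorithm are preserved simultaneously, to any prescribed accuracy. For $K\ge4$ and small $\varepsilon$ we prove that $\Omega(K\varepsilon^{-2})$ stages are necessary. For Gaussian rewards we give a DETC algorithm with $4K$ stages that reproduces every achievable bound of the form $\sum_if(\Delta_i)$, up to a relative error that is polynomially small in $T\Delta_i^2$. With fewer than $K$ stages, even $O(\sqrt T)$ regret is impossible.
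\end{abstract}

\section{Introduction}
In the multi-armed bandit problem, an agent pulls one of $K\ge2$ arms at each of $T$ time steps, where $T$ is known. A pull of arm $i$ returns an independent observation from an unknown law $\nu_i$. The observation contains a $1$-subgaussian reward with mean $\mu_i$, and it may contain arbitrary side information. For the analysis we order the arms so that $\mu_1\ge\dots\ge\mu_K$. We write $\Delta_i=\mu_1-\mu_i$ and $\Delta=\Delta_2$, and we assume throughout that $\Delta_K\le1$. The \emph{regret} of a policy $\pi$ is
\begin{equation}
R^\pi_\nu(T)=\sum_{i=1}^K\Delta_i\,\EE_\nu[N_i],
\end{equation}
where $N_i$ is the number of pulls of arm $i$. The natural scale of the regret due to one arm with gap $y$ is
\begin{equation}\label{eq:psi}
\psi(y)=\frac{\log(e^2T\bar y^2)}{\bar y},\qquad \bar y=\max\{y,T^{-1/2}\}.
\end{equation}

There are many notions of optimal regret. On a fixed instance one asks for the best coefficient of $\log T$, which depends on the reward model and on known relations between the arms \citep{lai1985,burnetas1996,graves1997}. In the worst case one asks for the best coefficient of $\sqrt T$. Under a smooth prior one asks for the best coefficient of $\log^2T$ \citep{lai1987}. The algorithms that meet these criteria typically revise their allocation after every observation.

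In a clinical trial or an online experiment, it is often far easier to monitor a fixed allocation than to change it. This motivates the following definition. At the start of a \emph{stage}, the agent names a nonempty ordered set of arms. It then cycles through this set until it decides, using all the data so far, to end the stage. A policy \emph{has $S$ stages} if it never uses more than $S$. Stages differ from batches, whose lengths are fixed before they start.

For two Gaussian arms, the two-stage explore-then-commit (ETC) strategy has asymptotically at least twice the optimal regret \citep{garivier2016}. \citet{jin2021} showed that the obstacle is not the separation of exploration from exploitation. Their double explore-then-commit (DETC) algorithm commits provisionally, returns once to the rejected arm, and attains the optimal rate $2\log T/\Delta$. This settles one criterion in one model. It leaves a broader question:
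\begin{center}
\textit{Is there any regret guarantee that needs full sequentiality,\\ or does a bounded number of stages always suffice?}
\end{center}
We show that, on the scale \eqref{eq:psi}, a bounded number always suffices. The idea is to run the given algorithm on observations collected ahead of time in blocks. Small blocks need many stages, large blocks waste pulls, and the right size depends on the unknown gaps. We therefore estimate the gaps first, using only a small fraction of the regret that identifying the best arm would cost. Such a cheap exploration makes occasional mistakes. As in DETC, a delayed second look at the rejected arms keeps them from being costly.

\subsection{Our Contributions}
Our main result is Theorem~\ref{thm:main}. For every policy $\pi$ and every $\varepsilon\in(0,1]$, there is a policy $\pi'$ with $O(K\varepsilon^{-2}\log(K/\varepsilon))$ stages such that
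\[
R^{\pi'}_\nu(T)\le R^\pi_\nu(T)+\varepsilon K\psi(\Delta)\qquad\text{for every instance }\nu.
\]
Nothing is assumed about $\pi$. It may be Thompson sampling, an exact Bayes or minimax policy, or an algorithm that exploits structure and side information. Theorem~\ref{thm:lower} shows that, for $K\ge4$ and small $\varepsilon$, the number of stages is optimal up to the logarithmic factor.

For Gaussian rewards we go beyond leading constants. Theorem~\ref{thm:lossless} shows that if any policy has regret at most $f(\Delta)$ on two arms, then a DETC algorithm with $4K$ stages has regret at most $\sum_i(1+CK(T\Delta_i^2)^{-c})f(\Delta_i)$ on $K$ arms. For a logarithmic bound $f$ and a fixed instance, the additive loss tends to zero. As a special case, we obtain a $K$-armed ETC-type algorithm with both the optimal instance-dependent order and the optimal asymptotic constant. This answers a question in Section~4 of \citet{jin2021}. Finally, Theorem~\ref{thm:K} shows that exactly $K$ stages are needed for $O(\sqrt T)$ worst-case regret.

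\vspace{1ex}
\noindent\textbf{Notation.} The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\hmu_{i,s}$ for the average of the first $s$ rewards of arm $i$, and $\wedge$, $\vee$ for minimum and maximum. The function $\psi$ is nonincreasing and satisfies
\begin{equation}\label{eq:psiprop}
\psi(z)\le2\sqrt T,\qquad \psi(y)\le\psi(z)\,(1\vee z/y)\qquad(y>0,\ z\ge0).
\end{equation}

\section{Related Work}
\citet{garivier2016} determined the asymptotic regret of two-stage strategies for two Gaussian arms. \citet{jin2021} introduced DETC and proved its asymptotic optimality for $K$ arms. For two arms they also obtained the optimal minimax and instance-dependent orders. \citet{zhang2023} studied how early an asymptotically optimal policy can commit, using a fully sequential exploration phase. \citet{ren2024} attained the asymptotic constant of linear bandits with three batches in expectation as $T\to\infty$, together with near-minimax regret in $O(\log\log T)$ batches. Each of these papers designs an algorithm for particular criteria. We know of no earlier result that preserves the regret of an arbitrary algorithm with a number of stages independent of $T$.

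Such a result cannot hold if one counts batches or arm switches. Minimax regret needs $\Omega(\log\log T)$ of either \citep{perchet2016,simchilevi2019}. The optimal instance-dependent order needs $\Omega(\log T/\log\log T)$ batches \citep{perchet2016,gao2019}. See \citet{esfandiari2021} for upper bounds, and \citet{qiao2026} for batches chosen by an adversary.

Several of our tools are known. Serving a black-box algorithm from queues comes from work on delayed feedback \citep{joulani2013,mandel2015}. Growing blocks of pulls appear in \citet{agrawal1988} and in UCB2 \citep{auer2002}. Combined directly, these ideas give $O(K\varepsilon^{-1}\log T)$ stages; our task is to remove the dependence on $T$. Elimination algorithms are analyzed by \citet{evendar2006}, \citet{auer2010} and \citet{perchet2013}. Theorem~\ref{thm:lower} combines secret sharing \citep{shamir1979} with the idea of pointer chasing \citep{nisan1993}. Theorem~\ref{thm:lossless} passes through the one-armed problem of \citet{bradt1956}. It uses Hunt--Stein averaging and the classical reduction of sequential tests to threshold rules \citep{brown1980}. Theorem~\ref{thm:K} adapts the multiscale constructions of \citet{perchet2016} and \citet{gao2019}.

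\section{Running Any Algorithm in a Bounded Number of Stages}
\subsection{Warm-Up: Successive Elimination}\label{sec:se}
We first fix a safe policy to fall back on. Put
\[
\ell(s)=\log(eT/s),\qquad \beta(s)=4\sqrt{\ell(s)/s}.
\]
At any time, the \emph{record} $x$ is the largest lower bound $\hmu_{j,s}-\beta(s)$ observed so far. The \emph{holder} is the arm that first attained it. After each pull, an arm $j$ other than the holder is eliminated if
\begin{equation}\label{eq:safe}
\hmu_{j,s}+\beta(s)\le x\quad\text{for some $s$ up to its current number of pulls.}
\end{equation}
The record never decreases, and its holder is always a surviving arm. Let SE be the policy that cycles through the surviving arms.

\begin{lemma}\label{lem:se}
SE has $K$ stages, and its regret is at most $C_0K\psi(\Delta)$ for an absolute constant $C_0$.
\end{lemma}
Bounds of this kind are standard, and a short proof is in Appendix~\ref{app:conc}. Whenever we switch to SE, it starts afresh and runs until the horizon ends.

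\subsection{Explore, Audit and Replay}
Algorithm~\ref{alg:main} takes a policy $\pi$, an accuracy $\rho\in(0,1/2]$ and a probability $p$. Its parameters are
\[
L_0=\frac{10^4}{\rho}\log\frac K\rho,\qquad q=\Big\lceil2\log_2\frac1\rho\Big\rceil+5,\qquad J=1+\Big\lceil\frac{4L_0}\rho\Big\rceil .
\]
For $r\ge1$ let $\delta_r=2^{-r}$ and $\lambda_r=\log(e^2T\delta_r^2)$. Let $r_0$ be the largest $r\ge1$ with $\lambda_r\ge L_0$, and let $r_0=0$ if there is none. For $r\le r_0$ put
\[
n_r=\lceil\rho\lambda_r/\delta_r^2\rceil,\qquad n_r'=\lceil128\lambda_r/\delta_r^2\rceil .
\]

\begin{algorithm}[t]
\caption{Explore, Audit and Replay}\label{alg:main}
\KwIn{a policy $\pi$, and $T$, $\rho$, $p$.}
\textbf{Initialization:} with probability $p$, switch to SE; otherwise $A\leftarrow\{1,\dots,K\}$\;
\textit{Part I: Explore cheaply, and audit the dropped arms $q$ phases later}\\
\For{$r=1,\dots,r_0$}{
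 \If{$r>q$ and $D_{r-q}\ne\emptyset$}{
  Cycle $n'_{r-q}$ times through $A\cup D_{r-q}$\;
  Switch to SE unless, in these pulls, the average of every arm of $A$ exceeds that of every arm of $D_{r-q}$ by at least $\delta_{r-q}/4$\;}
 Cycle $n_r$ times through $A$\;
 $D_r\leftarrow$ the arms whose average in these pulls is at least $\delta_r$ below the largest\;
 $A\leftarrow A\setminus D_r$, and leave the loop if $|A|=1$\;}
$1'\leftarrow$ any arm of $A$; define $b_1,\dots,b_K$ by \eqref{eq:b}\;
\textit{Part II: Replay $\pi$ from one initially empty queue per arm}\\
\While{the horizon has not ended}{
 Let $i$ be the arm that $\pi$ requests next, and $n$ the number of its earlier requests for $i$\;
 \If{queue $i$ is empty}{
  Switch to SE if $i\ne1'$ and queue $i$ has already been filled $J$ times\;
  Pull arm $i$ for $1+\lfloor b_i+\rho n\rfloor$ steps and put the observations in queue $i$\;}
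 Remove the oldest observation from queue $i$ and give it to $\pi$\;}
\end{algorithm}

Part I is phased elimination with a fraction $\rho$ of the usual sample sizes. On its own it would be unsafe, since it could drop the best arm and then spend a very long time on two tied bad arms. The audit prevents this by testing the dropped arms again at full confidence. It takes place only if two arms are still unresolved $q$ phases later. In that case $\Delta$ is probably small, and the audit is cheap compared with $\psi(\Delta)$.

Let $\hat r$ be the last phase that is begun, and let $r_i$ be the last phase at whose start arm $i$ belongs to $A$. The block sizes are
\begin{equation}\label{eq:b}
b_i=\rho\,\psi(\delta_{\hat r})/\delta_{r_i},
\end{equation}
with $b_i=0$ if $r_0=0$. Since $\delta_{r_i}$ estimates $\Delta_i$, a block costs roughly $\rho\psi(\Delta)$ or less.

Part II feeds $\pi$ exactly the kind of data that it would collect itself. Consecutive blocks of the leader $1'$ form a single commit stage, so only the other arms need a limit. If $\pi$ reaches that limit, its own regret is probably so large that switching to SE is affordable.

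\begin{theorem}\label{thm:main}
For all $K\ge2$, $T\ge1$ and $\varepsilon\in(0,1]$, one can choose $\rho$ and $p$, depending only on $\varepsilon$, so that the following holds. For every policy $\pi$, Algorithm~\ref{alg:main} is a policy $\pi'$ with at most $CK\varepsilon^{-2}\log(K/\varepsilon)$ stages, and for every instance $\nu$,
\[
R_\nu^{\pi'}(T)\le R_\nu^\pi(T)+\varepsilon K\psi(\Delta).
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}. The comparison holds instance by instance, so it can be restricted to any model class, maximized over the class, or integrated against a prior.

\begin{corollary}\label{cor:main}
Fix $K$, policies $\pi_T$, and a sequence $S_T\to\infty$ that grows arbitrarily slowly. For all large $T$ there are policies $\pi'_T$ with $S_T$ stages whose regret exceeds that of $\pi_T$ by at most
\begin{enumerate}
\item $o(\sqrt T)$, uniformly over all instances;
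\item $o(\log T)$, on every instance with a unique best arm;
\item $o(\log^2T)$ on average, under every prior with $\PP(\Delta\le t)=O(t)$.
\end{enumerate}
\end{corollary}
To see this, let $\varepsilon\to0$ slowly. We have $\psi(\Delta)\le2\sqrt T$ always, and $\psi(\Delta)=O(\log T)$ for fixed $\Delta>0$. Summing over dyadic ranges of $\Delta$ gives $\EE[\psi(\Delta)]=O(\log^2T)$ in the third case.

In particular, in any model whose minimax regret has order $\sqrt T$, staged policies attain the exact minimax regret up to a factor $1+o(1)$. Whenever some algorithm attains the constant of \citet{burnetas1996} or \citet{graves1997}, a staged one does too, on all instances with a unique best arm.

\subsection{Optimality of the Number of Stages}
Our lower bound allows more general stages. An \emph{open-loop stage} follows an arbitrary, possibly random, sequence of arms that is chosen when the stage starts. The agent may again end it at any time.

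\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $K\ge4$, let $0<\varepsilon\le c/\log K$, and let $T$ be sufficiently large in terms of $K$ and $\varepsilon$. There is a policy $\pi$ such that every $\pi'$ satisfying
\[
R_\nu^{\pi'}(T)\le R_\nu^\pi(T)+\varepsilon K\psi(\Delta)\qquad\text{for all }\nu
\]
uses at least $cK/\varepsilon^2$ open-loop stages in expectation on some instance.
\end{theorem}
The proof is in Appendix~\ref{app:lower}. It needs no side information, and $\pi'$ may depend on $\pi$ in any way. The two factors of $1/\varepsilon$ have different sources. There are about $1/\varepsilon$ dyadic scales of $\Delta$, just above $T^{-1/2}$, at which even estimating the gap exceeds the allowance. At each of them, keeping up with $\pi$ takes about $K/\varepsilon$ stages.

\section{Lossless Double Explore-then-Commit for $K$-Armed Bandits}
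The policy in Theorem~\ref{thm:lower} exploits a very special reward structure. We now consider unit-variance Gaussian rewards and bounds that are sums of functions of the gaps. Here $O(K)$ stages preserve even the lower-order terms.

Algorithm~\ref{alg:detc} adds one rest per arm to SE. Let $\kappa=10^{-4}$ and
\[
\gamma(n)=4\sqrt{\frac{\kappa\ell(n)+\log K}{n}},\qquad d(n)=T\wedge\big\lceil ne^{\kappa\ell(n)}\big\rceil .
\]
The algorithm takes widths $w_1,\dots,w_T\in[-\infty,\infty]$ as input. Besides \eqref{eq:safe}, it has a second elimination rule, which applies only to arms that are resting or have rested. Such an arm $j$, unless it is the holder, is eliminated if
\begin{equation}\label{eq:sharp}
\hmu_{j,s}+w_s\le x\quad\text{for some $s$ up to its current number of pulls.}
\end{equation}
Both rules are checked after each pull and whenever an arm starts to rest. A surviving arm that is not resting is \emph{active}.

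\begin{algorithm}[t]
\caption{Lossless DETC for $K$-Armed Bandits}\label{alg:detc}
\KwIn{$T$ and widths $w_1,\dots,w_T$.}
\For{rounds $n=1,2,\dots$ until the horizon ends}{
 Pull every active arm once\;
 \For{each resting arm that is due in round $n$}{
  Pull it alone until it is eliminated or has $n$ pulls; if it survives, make it active\;}
 \For{each active arm $j$ that has never rested}{
  \lIf{$\hmu_{j,n}\le\max_{a\ \mathrm{active}}\hmu_{a,n}-3\gamma(n)$}{let $j$ rest until round $d(n)$}}}
\end{algorithm}

For two arms, a typical run has the four stages of \citet{jin2021}. It explores both arms, commits to the leader, explores the other arm, and commits again. There are three differences from their algorithm. No observation is discarded, the length of the first commitment adapts to the gap, and the boundary of the second exploration is arbitrary.

\begin{theorem}\label{thm:lossless}
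Fix $T$. Suppose that some policy has regret at most $f(y)$ on every two-armed unit-variance Gaussian instance with gap $y\in(0,1]$. Then there are widths, not depending on $K$, for which Algorithm~\ref{alg:detc} has $4K$ stages and satisfies
\begin{equation}\label{eq:lossless}
\Delta_i\,\EE[N_i]\le\big(1+CK(T\Delta_i^2)^{-c}\big)f(\Delta_i)
\end{equation}
for every $K$-armed unit-variance Gaussian instance and every arm with $\Delta_i>0$. Moreover, $\Delta_i\EE[N_i]\le C(f(\Delta_i)+\psi(\Delta_i))$.
\end{theorem}
The proof is in Appendix~\ref{app:lossless}. The function $f$ is arbitrary, and ties between arms are allowed.

For example, let $f$ be the regret of the two-armed policy UCB$^*$. It satisfies $f(y)\le C\psi(y)$ and $\limsup_Tf(y)/\log T=2/y$ \citep[Theorem~8]{garivier2016}. Algorithm~\ref{alg:detc} then has regret at most $C\sum_{i:\Delta_i>0}\psi(\Delta_i)$ and asymptotic rate $\sum_{i:\Delta_i>0}2/\Delta_i$. As a second example, take a policy that is optimal for a known gap. Then \eqref{eq:lossless} shows that DETC attains the exact two-armed minimax regret for that gap up to an additive $o(1)$. The bound of \citet{jin2021} for this problem has a remainder of order $\sqrt{\log T}$.

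The number of stages in Theorem~\ref{thm:lossless} cannot be reduced by more than a factor of four.
\begin{theorem}\label{thm:K}
For each $K\ge2$ there is $c_K>0$ such that, for all large $T$, every policy with $K-1$ stages has regret at least $c_KT^{1/(2-2^{2-K})}$ on some unit-variance Gaussian instance.
\end{theorem}
The proof is in Appendix~\ref{app:K}. Together with Lemma~\ref{lem:se}, it shows that $K$ is the exact number of stages needed for $O(\sqrt T)$ regret when $K$ is fixed.

\section{Conclusion}
We have shown that every bandit algorithm can be run in a number of stages that does not depend on the horizon, at the cost of an arbitrarily small fraction of the standard regret bound. For gap-dependent bounds in the Gaussian model, one rest and one second look per arm are enough to make the cost vanish.

Several questions remain. Theorems~\ref{thm:main} and~\ref{thm:lower} differ by a logarithmic factor, and the lower bound does not cover two or three arms. When the best arm is not unique, Theorem~\ref{thm:main} controls the loss only on the scale $\sqrt T$. Finally, our numerical constants are very large, so the algorithms establish what is possible and would need tuning for practical use.

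\appendix
\section{Proof of the Regret Bound of Algorithm~\ref{alg:main}}\label{app:main}
We first take $p=0$ and write $\psi_r=\psi(\delta_r)=\lambda_r/\delta_r$. Let $G$ be the event that, for every $r\le r_0$, all averages computed from the $n_r$ cycles of phase $r$, or from the audit of $D_r$, are within $\delta_r/16$ of their means. Each average uses fresh rewards, and $\lambda_r\ge L_0+(r_0-r)\log4$. Hence
\begin{equation}\label{eq:G}
\PP(G^c)\le\sum_{r\le r_0}4Ke^{-\rho\lambda_r/512}\le C(\rho/K)^{10}.
\end{equation}
On $G$ the following statements hold.
\begin{itemize}
\item Arm $1$ is never dropped, and every arm of $D_r$ has gap at least $7\delta_r/8$.
\item Every arm in $A$ at the start of phase $r$ has gap at most $3\delta_r$.
\item Every audit is passed. Indeed $3\delta_{r+q}\le\delta_r/8$, so the averages compared in the audit of $D_r$ differ by at least $5\delta_r/8$.
\end{itemize}
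The next lemma also controls what happens outside $G$.

\begin{lemma}\label{lem:X}
Let $r_0\ge1$, $X_i=\Delta_i/\delta_{r_i}$ and $X=\max_iX_i$. Then $\EE[X^2]\le C$.
\end{lemma}
\begin{proof}
Fix $i$ with $\Delta_i>0$ and put $z_r=\Delta_i/\delta_r$. Let $B_i$ be the event that arm $1$ is dropped in some phase $r$ and arm $i$ beats it by at least $\delta_r/4$ in the audit of $D_r$. The subgaussian tail bound gives
\[
\PP(B_i)\le\sum_{r\le r_0}e^{-n'_r(\delta_r/4+\Delta_i)^2/4}\le\sum_{r\le r_0}e^{-2\lambda_r-z_r^2}.
\]
We always have $X_i^2\le T\Delta_i^2$, and $e^{-2\lambda_r}\le e^{-L_0}/(T\delta_r^2)$. Therefore
\[
\EE[X_i^2\ind_{B_i}]\le e^{-L_0}\sum_rz_r^2e^{-z_r^2}\le C/K .
\]

Now suppose that $X_i\ge2^{q+1}$ and $B_i$ fails. Then $r_i=r+q$ for some $r\ge1$ with $z_r\ge2$. Arm $i$ has passed the audits of all nonempty sets among $D_1,\dots,D_{r-1}$, so arm $1$ belongs to none of them. Thus arm $i$ survived phase $r$ against arm $1$. For a given $r$, this has probability at most $e^{-n_r\Delta_i^2/16}\le e^{-\rho L_0z_r^2/16}$. Since $4^q\le C\rho^{-4}$, this case contributes at most
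\[
4^q\sum_{r:\,z_r\ge2}z_r^2e^{-\rho L_0z_r^2/16}\le C/K
\]
to $\EE[X_i^2]$. Finally, $X\le3$ on $G$. Summing over $i$ gives $\EE[X^2]\le9+4^{q+1}\PP(G^c)+C$, which is bounded by \eqref{eq:G}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Generate the observations of Part I, Part II and SE from independent i.i.d.\ sequences for each arm. Let $N_i^\pi$ be the number of requests for arm $i$ in a full $T$-step run of $\pi$ on the sequences of Part II. Put $Y=\sum_i\Delta_iN_i^\pi$, so that $\EE[Y]=R_\nu^\pi(T)$.

The replay is an initial segment of this run. When a queue is filled, the first observation has already been requested. Hence Part II pulls arm $i$ at most $(1+\rho)N_i^\pi+b_i$ times. Let $N_i^{\rm I}$ be the number of its pulls in Part I. By Lemma~\ref{lem:se},
\begin{equation}\label{eq:decomp}
R^{\pi'}_\nu(T)\le(1+\rho)R_\nu^\pi(T)+\underbrace{\EE\Big[\sum_i\Delta_i(N_i^{\rm I}+b_i)\Big]}_{I_1}+\underbrace{C_0K\psi(\Delta)\,\PP(\text{switch to SE})}_{I_2}.
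\end{equation}
Here we let Part I run to completion even if the horizon ends first, which can only increase the bound.

\vspace{1ex}\noindent\textbf{Bounding term $I_1$:}
This term is zero if $r_0=0$. Otherwise $\psi_{r+1}\ge\sqrt2\,\psi_r$ for $r<r_0$, so $\psi_r\le\rho\psi_{\hat r}$ whenever $r\le\hat r-q$. It follows that
\[
n_r\le2\rho\psi_{\hat r}/\delta_r\quad(r\le\hat r),\qquad n_r'\le129\rho\psi_{\hat r}/\delta_r\quad(r\le\hat r-q).
\]
Arm $i$ takes part in the cycles of phase $r$, or in the audit of $D_r$, only if $r\le r_i$. Summing the geometric series gives $N_i^{\rm I}\le Cb_i$.

At least two arms belong to $A$ at the start of phase $\hat r$, and one of them has gap at least $\Delta$. Thus $\Delta/\delta_{\hat r}\le X$, and \eqref{eq:psiprop} gives $\psi_{\hat r}\le(1\vee X)\psi(\Delta)$. Since $\Delta_ib_i=\rho X_i\psi_{\hat r}$, Lemma~\ref{lem:X} yields
\[
I_1\le C\rho K\psi(\Delta)\,\EE[1\vee X^2]\le C\rho K\psi(\Delta).
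\]

\noindent\textbf{Bounding term $I_2$:}
Suppose that $G$ holds and the algorithm switches to SE. Then it does so in Part II, because of an arm $i\ne1'$. The first $J$ blocks of this arm contain at least $(1\vee b_i)(1+\rho)^{J-1}$ observations, so
\begin{equation}\label{eq:many}
T\ge N_i^\pi>(1\vee b_i)\,e^{2L_0}.
\end{equation}
If $r_0=0$, then $T<e^{L_0}$, which contradicts \eqref{eq:many}. So $r_0\ge1$, and its maximality gives $\delta_{r_0}^{-2}>Te^{-L_0}$. If arm $i$ was never dropped, then $r_i=\hat r=r_0$ and $b_i\ge\delta_{r_0}^{-2}$, which again contradicts \eqref{eq:many}. Hence arm $i$ was dropped, and $\Delta_i\ge\delta_{r_i}/2$.

We also have $\psi(\Delta)\le e^{L_0}\psi_{\hat r}$. If $\hat r=r_0$, this follows from $\psi(\Delta)\le2\sqrt T\le2e^{L_0/2}/\delta_{r_0}$. If $\hat r<r_0$, then every arm except arm $1$ was dropped, so $\Delta\ge\delta_{\hat r}/2$ and $\psi(\Delta)\le2\psi_{\hat r}$. Consequently
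\[
Y\ge\Delta_ib_ie^{2L_0}\ge\tfrac12\rho e^{L_0}\psi(\Delta)\ge K\psi(\Delta)/\rho .
\]
Markov's inequality and \eqref{eq:G} now give $I_2\le C_0\rho R^\pi_\nu(T)+C\rho K\psi(\Delta)$.

\vspace{1ex}\noindent\textbf{Completing the proof:}
By \eqref{eq:decomp}, the regret with $p=0$ is at most
\[
(1+C_1\rho)R_\nu^\pi(T)+C_1\rho K\psi(\Delta)
\]
for an absolute constant $C_1\ge2$. Choose $\rho=\varepsilon/(C_1(1+C_0))$ and $p=C_1\rho$. Since $(1-p)(1+p)\le1$, the regret with this $p$ is at most
\[
R_\nu^\pi(T)+p(1+C_0)K\psi(\Delta)=R_\nu^\pi(T)+\varepsilon K\psi(\Delta).
\]

It remains to count stages. Consecutive phases on the same set form one stage. At most $K-1$ sets $D_r$ are nonempty, and each causes one change of $A$ and at most one audit. So Part I has at most $3K$ stages. Part II has at most $(K-1)J$ blocks of arms other than $1'$, hence at most $2KJ$ stages. SE adds at most $K$. The total is $O(KJ)=O(K\varepsilon^{-2}\log(K/\varepsilon))$.
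\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use a change of measure. Suppose that an event $E$ depends on $n$ independent $\mathcal N(\theta,1)$ variables, and on independent randomness whose law does not involve $\theta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\PP_\theta(E)\le e^{n(\theta-\theta')^2/2}\sqrt{\PP_{\theta'}(E)}.
\end{equation}

\noindent\textbf{Parameters:}
Split the arms into $K_1=\lceil K/2\rceil$ \emph{candidates} and $K_2=\lfloor K/2\rfloor$ \emph{clue arms}. Let $M$ be a large absolute constant and put $L=1/(M\varepsilon)$. By taking $c\le M^{-2}$ we ensure $L\ge M\log K$. Set $H=\lfloor K_2L^2/16\rfloor$ and define
\[
m_1=s_1=\Big\lceil\frac{KL\sqrt Te^{-L/2}}{1000}\Big\rceil,\qquad s_j=\Big\lceil\frac{m_{j-1}}{K_2L}\Big\rceil,\qquad m_j=m_{j-1}+s_j,\qquad y_j=\frac{KL}{1000\,m_j}.
\]
For large $T$ we have $s_j\le2m_{j-1}/(K_2L)$ for $j\ge2$, so $m_H\le e^{L/8}m_1$. Hence, for all $j\le H$, we have $m_j\le T/2$, $y_j\le1/10$ and
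\begin{equation}\label{eq:slack}
e^{L/2}\le Ty_j^2\le e^L,\qquad \varepsilon K\psi(y_j)\le\frac{2000\,m_j}{ML}.
\end{equation}

\noindent\textbf{The instances:}
Fix a clue arm $a_1$, and draw $a_2,\dots,a_{H+1}$ independently and uniformly from the clue arms. The candidates have unit-variance Gaussian rewards. Each instance also carries a list of \emph{messages}, and each message is the name of an arm. For distinct candidates $v,v'$ we use the following instances.
\begin{itemize}
\item In the \emph{null} instance, all candidates have mean $1/2$, and message $h$ is $a_{h+1}$ for $h\le H$.
\item In instance $(j,v)$, candidate $v$ is raised to mean $1/2+y_j$. Message $h$ is $a_{h+1}$ for $h<j$, and the last message, number $j$, is $v$.
\item Instance $(j,v,v')$ differs from $(j,v)$ in that $v'$ has mean $1/2+2y_j$ and message $j$ is $v'$.
\end{itemize}

We hide the messages in the rewards of the clue arms. Let $\mathbb F$ be a finite field with more than $T^3+K$ elements, and identify the arms with elements of $\mathbb F$. Put $\sigma_h=\sum_{g\le h:\,a_g=a_h}s_g$. For each clue arm $a$ and each $n\le T$, draw a vector $Z_{a,n}\in\mathbb F^H$. These vectors are jointly uniform subject to
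\[
\sum_{g\le h}Z_{a_g,\sigma_g}[h]=\text{message }h\qquad\text{for every message }h.
\]
Draw a uniformly random $\mathbb F^H$-valued polynomial $F_{a,n}$ of degree less than $n$ with $F_{a,n}(0)=Z_{a,n}$. These polynomials are part of the instance.

A pull of clue arm $a$ draws a uniform $\xi\in\mathbb F\setminus\{0\}$. Its reward is a number in $(0,1]$ that encodes $(\xi,(F_{a,n}(\xi))_{n\le T})$ injectively, multiplied by an independent fair sign. These rewards are i.i.d., $1$-subgaussian and centered.

The policy $\pi$ proceeds for $h=1,2,\dots$ as follows. It pulls $a_h$ another $s_h$ times, recovers $Z_{a_h,\sigma_h}$ by interpolation, and reads message $h$. When the message names a candidate, $\pi$ commits to it. If decoding fails, $\pi$ commits to a fixed arm. On our instances this requires a repeated point $\xi$, which has probability at most $1/T$. So on instances $(j,v)$ and $(j,v,v')$, the regret of $\pi$ is at most $1$ plus $m_j$ times the gap of the clue arms.

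\vspace{1ex}\noindent\textbf{What the clue arms reveal:}
From now on, probabilities include the draw of the instance. Let $t_h$ be the first time at which $a_g$ has been pulled at least $\sigma_g$ times for every $g\le h$, with $t_h=\infty$ if this never happens. By time $t_h$ there have been at least $m_h$ pulls of clue arms.

We may assume that $\pi'$ is told message $h$ at time $t_h$ and learns nothing else from the clue arms. Indeed, it can then generate their rewards itself, with the correct joint law. It draws $Z_{a,n}$ at the $n$-th pull of arm $a$. Coordinate $h$ is uniform, unless this pull delivers message $h$, in which case the constraint determines it. It draws the values of $F_{a,n}$ uniformly at the first $n-1$ distinct points, and interpolates afterwards. This procedure is the same for all our instances.

\vspace{1ex}\noindent\textbf{Skipping the messages is expensive:}
Fix $2\le j\le H$, and write $y=y_j$ and $m=m_j$. For a candidate $v'\ne v$, let
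\[
E_{v'}=\{t_j=\infty,\ N_{v'}\le L/(32y^2)\}.
\]
Under $(j,v,v')$, the regret of $\pi'$ is at most $3m$ by \eqref{eq:slack}, and the event $E_{v'}$ costs at least $Ty/2$. So its probability is at most $6m/(Ty)\le KLe^{-L/2}$. Message $j$ is never read on this event. We can therefore apply \eqref{eq:cs} to the rewards of $v'$ and obtain
\[
\PP_{j,v}(E_{v'})\le e^{L/16}\sqrt{KL}\,e^{-L/4}\le e^{-L/8}.
\]
Let $E$ be the event that more than half of the $K_1-1$ events $E_{v'}$ occur. By Markov's inequality, $\PP_{j,v}(E)\le2e^{-L/8}$. Write $Y=\sum_a\Delta_aN_a$. If $t_j=\infty$ and $E$ fails, then under $(j,v)$,
\begin{equation}\label{eq:skip}
Y\ge\frac{K_1-1}{2}\cdot\frac{L}{32y}\ge\frac{KL}{256y}\ge3m .
\end{equation}

\noindent\textbf{The messages must be followed closely:}
Put $n^*=\lceil K_1/(100y^2)\rceil$. Let $G_j$ be the event that $t_j<\infty$ and that, by time $t_j$, there are fewer than $n^*$ pulls of candidates and at most $m+K_2s_j/8$ pulls of clue arms. Let $t^*$ be the minimum of $t_j$, $T$ and the time of the $n^*$-th pull of a candidate. Let $B$ be the event that $G_j$ fails and $v$ has at most $2n^*/3$ pulls by time $t^*$.

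Under $(j,v)$, the clue arms have gap $\Gamma=1/2+y$, and $Y\ge\Gamma m$ outside $E$. On $B\setminus E$ we have $Y\ge\Gamma m+m/(32L)$, because one of three cases occurs.
\begin{itemize}
\item If $t_j=\infty$, we use \eqref{eq:skip}.
\item If there are too many pulls of clue arms, the extra cost is at least $K_2s_j/16\ge m/(32L)$.
\item If there are too many pulls of candidates, the extra cost is at least $yn^*/3\ge m/L$.
\end{itemize}
On the other hand, $\EE_{j,v}[Y]\le\Gamma m+1+2000m/(ML)$. Hence, for large $M$ and $T$,
\[
\PP_{j,v}(B)\le\frac{64000}M+\frac{32L}{m}+(64L+2)e^{-L/8}\le0.02 .
\]

Now draw $v$ uniformly, and compare with the null law $\PP_0$, under which $v$ is an independent label. The event $B$ is determined by $v$, the arms $a_1,\dots,a_j$, and the history up to $t^*$ with messages $j$ and later omitted. The KL divergence between the two laws of these data is at most $n^*y^2/(2K_1)\le1/100$. Pinsker's inequality gives $\PP_0(B)\le0.1$.

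At most one candidate has more than $2n^*/3$ pulls by time $t^*$, and $K_1\ge2$. So $\PP_0(B)\ge\PP_0(G_j^c)/2$, and we conclude that $\PP_0(G_j)\ge0.8$.

\vspace{1ex}\noindent\textbf{Completing the proof:}
Work under $\PP_0$, on the event $t_{j-1}<\infty$. Condition on the history just before message $j-1$ is read, including the sequence planned for the current stage. Then $a_j$ is still uniform.

If the clue arms already have more than $m_j+K_2s_j/8$ pulls, then $G_j$ fails. Otherwise, follow the planned sequence for as long as this total is not exceeded. Let $e_a\ge0$ be the resulting number of pulls of clue arm $a$ beyond the $\sum_{g<j:\,a_g=a}s_g$ needed for the first $j-1$ messages. Then $\sum_ae_a\le(1+K_2/8)s_j$, so at most $\lfloor1+K_2/8\rfloor\le K_2/2$ arms have $e_a\ge s_j$.

If $G_j$ holds and no stage starts in $(t_{j-1},t_j]$, then $e_{a_j}\ge s_j$. This has probability at most $1/2$. So with probability at least $0.3$, the time $t_j$ is finite and a stage starts in $(t_{j-1},t_j]$. These intervals are disjoint. The expected number of stages is therefore at least $0.3(H-1)\ge cK/\varepsilon^2$, and the same bound holds for some realization of the null instance. \qed

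\section{Proof of the Regret Bound of Algorithm~\ref{alg:detc}}\label{app:lossless}
For $y\ge T^{-1/2}$, let $k(y)=\lceil64\log(eTy^2)/y^2\rceil$. Call arm $j$ \emph{$y$-regular} if
\begin{align*}
\hmu_{j,s}-\beta(s)<\mu_j+y\quad&\text{and}\quad\hmu_{j,s}+\beta(s)>\mu_j-y&&\text{for all }s\le T,\\
\hmu_{j,s}-\beta(s)>\mu_j-y\quad&\text{and}\quad\hmu_{j,s}+\beta(s)<\mu_j+y&&\text{for all }k(y)\le s\le T.
\end{align*}
The following lemma is proved in Appendix~\ref{app:conc}.
\begin{lemma}\label{lem:conc}
\begin{enumerate}
\item An arm fails to be $y$-regular with probability at most $C(Ty^2)^{-4}$.
\item For $n\le T$, the probability that $|\hmu_{j,s}-\mu_j|\ge\gamma(s)$ for some arm $j$ and some $s\le n$ is at most $Ce^{-4\kappa\ell(n)}$.
\end{enumerate}
\end{lemma}

For a gap $D\in(0,1]$, write $u=TD^2$, $L=\log(eu)$ and $g=f(D)/D$. We have
\begin{equation}\label{eq:glow}
g\ge(T\wedge D^{-2})/8 .
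\end{equation}
Indeed, over the first $T\wedge\lceil D^{-2}\rceil$ steps, the instances with means $(D,0)$ and $(0,D)$ have KL divergence at most $1$. By Pinsker's inequality, their probabilities of a wrong pull add up to at least $1/4$ at each of these steps.

Let $u_0$ be a sufficiently large absolute constant. For an arm with $u<u_0$, both bounds of Theorem~\ref{thm:lossless} follow from $N_i\le T$ and \eqref{eq:glow}. We therefore consider only $u\ge u_0$.

\subsection{Construction of the Widths}
Under $\PP_\theta$, let $Y_1,Y_2,\dots$ be i.i.d.\ $\mathcal N(\theta,1)$ with running averages $\bar Y_s$. Given widths $w$, put
\[
\tau^w=T\wedge\min\{s\ge1:\bar Y_s+w_s\le0\}.
\]

\begin{lemma}\label{lem:threshold}
For every randomized stopping time $\tau\in\{1,\dots,T\}$, there are widths such that $\EE_\theta[\tau^w]\le\EE_\theta[\tau]$ for all $\theta<0$ and $\EE_\theta[\tau^w]\ge\EE_\theta[\tau]$ for all $\theta>0$.
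\end{lemma}
\begin{proof}
Let $Q_s$ and $Q'_s$ be the sub-probability laws of $Y_1+\dots+Y_s$ under $\PP_0$ on $\{\tau>s\}$ and $\{\tau^w>s\}$, respectively. For $s<T$ we choose the widths inductively, so that these measures have equal mass and $Q'_s(z,\infty)\ge Q_s(z,\infty)$ for all $z$.

Both properties hold for $s=0$, and convolution with $\mathcal N(0,1)$ preserves them. Call the convolved measures $\tilde Q$ and $\tilde Q'$. Then $Q_{s+1}\le\tilde Q$; let $m$ be the mass of $Q_{s+1}$. Since $\tilde Q'$ has a density, we can choose $w_{s+1}$ so that $Q'_{s+1}$ is the upper tail of $\tilde Q'$ of mass $m$. Then
\[
Q'_{s+1}(z,\infty)=m\wedge\tilde Q'(z,\infty)\ge m\wedge\tilde Q(z,\infty)\ge Q_{s+1}(z,\infty).
\]
Set $w_T=\infty$. Finally, $\PP_\theta(\tau>s)=\int e^{\theta z-s\theta^2/2}Q_s(dz)$, and likewise for $\tau^w$. The integrand is monotone in $z$, so summing over $s<T$ proves the lemma.
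\end{proof}

\begin{lemma}\label{lem:onearm}
There are widths such that, simultaneously for all $D\le1$ with $u\ge u_0$, the quantities $V_-=\EE_{-D}[\tau^w]$ and $V_+=\EE_D[T-\tau^w]$ satisfy
\[
V_-+V_+\le(1+CL/u)\,g .
\]
\end{lemma}
\begin{proof}
Run the given policy on a two-armed instance. For arm $a$, let $e_a$ be the first $s\le T$ with $|\hmu_{a,s}-\mu_{3-a}|\ge\beta(s)$, or $\infty$ if there is none. Define
\[
\tau_a=\begin{cases}N_a&\text{if }N_a<e_a,\\ e_a&\text{if }N_a\ge e_a\text{ and }\hmu_{a,e_a}<\mu_{3-a},\\ T&\text{otherwise.}\end{cases}
\]
Fix the other arm's mean and rewards, and the policy's random seed. Then $\{N_a\le s\}$ is determined by the first $s$ rewards of arm $a$. So $\tau_a$ is a stopping time for these rewards.

Suppose that $\mu_1-\mu_2=D$ and both arms are $D$-regular. Note that $k(D)\le T/2$. Regularity gives $\tau_2\le N_2\wedge k(D)$. It also shows that $\tau_1<T$ only if $\tau_1=N_1<k(D)$, and in that case $T-\tau_1=N_2\ge T/2$. Thus $\tau_2+T-\tau_1\le(1+2k(D)/T)N_2$. By Lemma~\ref{lem:conc} and \eqref{eq:glow},
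\begin{equation}\label{eq:split}
\EE[\tau_2]+\EE[T-\tau_1]\le(1+CL/u)\,g .
\end{equation}

Now define a stopping time $\tau$ for $(Y_s)$. Draw a label $a$ uniformly, and draw $z$ uniformly from $[-T^2,T^2]$. Give arm $a$ the rewards $z+Y_s$, simulate the other arm from $\mathcal N(z,1)$, and let $\tau=\tau_a$. The better mean is $z$ under $\PP_{-D}$ and $z+D$ under $\PP_D$. The laws of these two means are within $T^{-2}$ in total variation. So averaging \eqref{eq:split} gives
\[
\EE_{-D}[\tau]+\EE_D[T-\tau]\le(1+CL/u)g+1/T.
\]
The last term is absorbed by \eqref{eq:glow}. The probability of $\{\tau=0\}$ does not depend on $\theta$, so it is at most $\EE_D[T-\tau]/T$. Replacing $\tau$ by $\tau\vee1$ therefore costs a factor of at most $1+1/T$. Lemma~\ref{lem:threshold} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lossless}}
A new stage starts only at an elimination, at the start of a rest, or at the start or end of a second exploration. Hence there are at most $4K$ stages.

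Use the widths of Lemma~\ref{lem:onearm}, and fix an arm $i$ with gap $D=\Delta_i$ and $u\ge u_0$. Let $\tau_j(z)$ denote $\tau^w$ applied to the rewards of arm $j$ minus $z$. It is nonincreasing in $z$. Put
\[
\Lambda=\kappa L,\quad\eta=De^{-\Lambda/8},\quad k_0=\lceil800\Lambda/D^2\rceil,\quad k_1=k(D/4),\quad k_2=k(\eta),\quad k_3=d(k_2).
\]
The function $d$ is nondecreasing. Since $u_0$ is large, we have $\eta\le D/4$ and
\begin{gather*}
D^{-2}\le k_0\le k_1\le k_2\le k_3\le T/2,\qquad \ell(k_3)\ge0.9L,\\
k_1\le CL/D^2,\qquad k_2\le e^\Lambda/D^2,\qquad k_3\le CLe^{5\Lambda/4}/D^2 .
\end{gather*}
Let $E$ be the event that arms $1$ and $i$ are both $\eta$-regular and $D/4$-regular. Let $G$ be the event that $|\hmu_{j,s}-\mu_j|<\gamma(s)$ for all $j$ and all $s\le k_3$. Then
\begin{equation}\label{eq:decomp2}
\EE[N_i]\le\underbrace{\EE[N_i\ind_{E\cap G}]}_{I_1}+\underbrace{\EE[N_i\ind_E\ind\{N_i>k_3\}]}_{I_2}+\underbrace{k_3\PP(G^c)+T\PP(E^c)}_{I_3}.
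\end{equation}

\noindent\textbf{Bounding term $I_1$:}
On $E\cap G$, arm $1$ does not rest in the first $k_3$ rounds. If \eqref{eq:safe} eliminates it, then $x>\mu_1-\eta$ from that time on. Otherwise it is pulled in each of these rounds. In both cases, $x>\mu_1-D/4$ after the active arms are pulled in round $k_1$, and $x>\mu_1-\eta$ after they are pulled in round $k_2$.

Once $x>\mu_1-D/4$, arm $i$ is not the holder, and \eqref{eq:safe} eliminates it as soon as it has $k_1$ pulls. So $N_i\le k_1$ on $E\cap G$, and $I_1\le k_1$ for every $K$.

Suppose now that $\log K\le\Lambda$. Then $\gamma(s)\le\beta(s)$ for $s\le k_3$, so on $G$ arm $1$ stays active through round $k_3$. Also $5\gamma(k_0)\le D$, so arm $i$ is eliminated or starts to rest in some round $n\le k_0$. If it rests, then $\gamma(n)<D$. This forces $n\ge D^{-2}$, and hence $d(n)\ge k_2$. When arm $i$ is due, the record therefore exceeds $\mu_1-\eta$. By \eqref{eq:sharp},
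\[
N_i\le k_1\wedge\big(k_0\vee\tau_i(\mu_1-\eta)\big)\qquad\text{on }E\cap G.
\]
The right-hand side is at most $k_1$, and it depends on $k_1$ variables with mean $-D+\eta$. Changing this mean to $-D$ changes their law by at most $\eta\sqrt{k_1}/2$ in total variation. Thus
\[
I_1\le V_-+k_0\PP_{-D}(\tau^w<k_0)+CL^{3/2}e^{-\Lambda/8}/D^2 .
\]
Markov's inequality gives $\PP_D(\tau^w<k_0)\le2V_+/T\le CgD^2/u$. By \eqref{eq:cs} and \eqref{eq:glow},
\[
k_0\PP_{-D}(\tau^w<k_0)\le Ck_0e^{1600\Lambda}\sqrt{gD^2/u}\le CLu^{-1/3}g .
\]
With $c=\kappa/16$, we conclude that $I_1\le V_-+Cu^{-c}g$ when $\log K\le\Lambda$.

\vspace{1ex}\noindent\textbf{Bounding term $I_2$:}
Suppose that $E$ holds and $N_i>k_3$. Then arm $i$ survives round $k_3$. At the end of that round, every surviving arm has at least $k_2$ pulls, because any rest begun by round $k_2$ is over.

At this time $x<\mu_i+\eta$. If arm $i$ is the holder, this follows from its regularity. If it is not, a larger record would have eliminated it by \eqref{eq:safe}.

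Arm $1$ therefore has fewer than $k_1$ pulls, since otherwise $x>\mu_1-D/4$. So it has been eliminated. Regularity excludes \eqref{eq:safe}, so the rule responsible was \eqref{eq:sharp}, and $\tau_1(\mu_i+\eta)\le N_1<k_1$. Since $N_i\le T-N_1$,
\[
I_2\le\EE_{D-\eta}\big[(T-\tau^w)\ind\{\tau^w<k_1\}\big].
\]
Let $v=k_1\eta^2\le CLe^{-\Lambda/4}$. Under $\PP_{D-\eta}$, the log-likelihood ratio of the first $k_1$ variables against $\PP_D$ is $\mathcal N(v/2,v)$. It exceeds $v/2+2\sqrt{vL}$ with probability at most $u^{-2}$. Hence
\[
I_2\le e^{v/2+2\sqrt{vL}}\,V_++Tu^{-2}\le V_++Cu^{-c}g .
\]

\noindent\textbf{Bounding term $I_3$:}
Lemma~\ref{lem:conc} gives $\PP(G^c)\le Ce^{-3\Lambda}$ and $\PP(E^c)\le Cu^{-3}$. By \eqref{eq:glow}, $I_3\le Cu^{-c}g$.

\vspace{1ex}\noindent\textbf{Completing the proof:}
For every $K$, \eqref{eq:decomp2} gives $\EE[N_i]\le k_1+Cg$, which is the last claim of the theorem. If $\log K\le\Lambda$, it gives $\EE[N_i]\le V_-+V_++Cu^{-c}g$, and \eqref{eq:lossless} follows from Lemma~\ref{lem:onearm}. If $\log K>\Lambda$, then $K>u^\kappa$, so $k_1+Cg\le CLg\le CKu^{-c}g$. Thus \eqref{eq:lossless} holds in this case too. \qed

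\section{Proof of Theorem~\ref{thm:K}}\label{app:K}
Put $Q=T^{1/(2-2^{2-K})}$ and $\alpha=K^{1-K}/5$. Let $t_0=1$ and $t_j=Q\sqrt{t_{j-1}}$, so that $t_{K-1}=T$. Write $T_j=\lfloor t_j\rfloor$. Assign the ranks $1,\dots,K$ to the arms uniformly at random. The arm of rank $j<K$ has mean $-y_j$, where $y_j=\alpha/\sqrt{t_{j-1}}$. The arm of rank $K$ has mean $0$. Suppose that a policy has regret at most $\alpha^2Q/(2K)$ on each of these instances. We show that it sometimes uses $K$ stages.

Let $E_j$ be the event that a stage starts in $(T_{h-1},T_h]$ for every $1\le h\le j$, so that $E_0$ is certain. Let $B_j$ be the event that $E_{j-1}$ holds and the set in use at time $T_{j-1}$ contains an arm of rank at most $j$.

Let $\PP_j$ be the law obtained by giving mean $0$ to all arms of rank at least $j$. On the ranks and the first $T_{j-1}$ steps, $\PP$ and $\PP_j$ are within $\alpha/2$ in total variation, by Pinsker's inequality. Under $\PP_j$, given this history and the arms of smaller rank, the arm of rank $j$ is uniform among the others. Since the set in use is nonempty, $\PP_j(B_j)\ge\PP_j(E_{j-1})/K$. Hence $\PP(B_j)\ge\PP(E_{j-1})/K-\alpha$.

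On $B_j\setminus E_j$, the same stage continues until time $T_j$. For large $T$ this costs at least
\[
y_j\lfloor(T_j-T_{j-1})/K\rfloor\ge\alpha Q/(2K),
\]
so $\PP(B_j\setminus E_j)\le\alpha$. It follows that $\PP(E_j)\ge\PP(E_{j-1})/K-2\alpha$, and therefore $\PP(E_{K-1})\ge K^{1-K}-4\alpha>0$. On $E_{K-1}$, at least $K-1$ stages start after the first one. \qed

\section{Proof of Concentration Lemmas}\label{app:conc}
For $y>0$, the process $\exp(ys(\hmu_{j,s}-\mu_j)-sy^2/2)$ is a nonnegative supermartingale. Ville's inequality therefore gives, for every real $n>0$,
\begin{equation}\label{eq:ville}
\PP(\exists s\ge n:\ \hmu_{j,s}-\mu_j\ge y)\le e^{-ny^2/2}.
\end{equation}
The same bound holds for the lower tail.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For $2^r\le s<2^{r+1}$ with $s\le T$, we have $\beta(s)^2\ge8\log(T/2^r)/2^r$. By \eqref{eq:ville}, the first line in the definition of regularity fails with probability at most
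\[
2\sum_{r\ge0}(2^r/T)^4e^{-2^ry^2/2}\le C(Ty^2)^{-4}.
\]
For $k(y)\le s\le T$ we have $\beta(s)\le y/2$. So the second line fails with probability at most $2e^{-k(y)y^2/8}\le2(Ty^2)^{-8}$. This proves the first statement.

For the second statement, apply \eqref{eq:ville} on the ranges $n2^{-r-1}<s\le n2^{-r}$, where $\gamma(s)\ge\gamma(n2^{-r})$. The total probability is at most
\[
2K\sum_{r\ge0}\exp\big(-4\kappa\ell(n2^{-r})-4\log K\big)\le Ce^{-4\kappa\ell(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:se}]
The set of surviving arms changes at most $K-1$ times. If $T\Delta_i^2<16$, then $\Delta_iT\le C\psi(\Delta_i)$. Otherwise let $y=\Delta_i/4$, and suppose that arms $1$ and $i$ are $y$-regular. After $k(y)$ cycles, arm $1$ either has $k(y)$ pulls or has been eliminated. In both cases $x>\mu_1-y$. Arm $i$ is then not the holder, and \eqref{eq:safe} has eliminated it. By Lemma~\ref{lem:conc},
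\[
\Delta_i\EE[N_i]\le\Delta_ik(y)+C\Delta_iT(Ty^2)^{-4}\le C\psi(\Delta_i)\le C\psi(\Delta).
\]
Summing over the suboptimal arms proves the lemma.
\end{proof}

\end{document}
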